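# The Cost of Scalability in a Partitioned Mixture Distribution Network with One Independent Sensor per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luttrell's multiple sensor network is made scalable by normalising its node activities within overlapping neighbourhoods of width $w$, instead of globally. This paper determines how much distortion this must add. In the model analysed, each node of a large $d$-dimensional lattice reconstructs only its own sensor, the sensor values are i.i.d. in a compact interval of positive numbers, and the number of firing events per node is fixed and sufficiently large. If each activity uses an input window of width $O(w)$, the least excess distortion per node has order $w^{-d}$. With arbitrary activity functions it can be reduced to order $w^{-2}$ for $d=1$, to $\exp(-\Theta(w^{4/3}))$ for $d=2$, and to $\exp(-(\kappa+o(1))w^d)$ for $d\ge3$, and no further. The leading constant for $d=1$ and the rate $\kappa$ are found explicitly. Bounds are also given on the input window needed to approach these limits, and their exponents match for $d\le2$.

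## 1 Theory

### 1.1 Neural Network Model

The network is the one introduced in [1]. Its output nodes occupy the periodic lattice $\Lambda=(\mathbb Z/m\mathbb Z)^d$, which has $M=m^d$ sites. An input vector $\mathbf x$ produces $n$ independent firing events, each located at node $y$ with probability $\Pr(y|\mathbf x)$. Node $y$ has a reference vector $\mathbf x'(y)$. The objective function is $D_1+D_2$, where

$$
D_1=\frac2n\,\mathbb E\sum_y\Pr(y|\mathbf x)\,\|\mathbf x-\mathbf x'(y)\|^2,\qquad
D_2=\frac{2(n-1)}n\,\mathbb E\Big\|\mathbf x-\sum_y\Pr(y|\mathbf x)\,\mathbf x'(y)\Big\|^2. \tag{1}
$$

The following notation is used throughout. The rescaled posterior probability is $\rho_y=M\Pr(y|\mathbf x)$. Lattice distance $|y-z|$ is measured in the maximum norm, and $A^j$ is the set of sites within distance $j$ of $A$. For a function $f$ on the lattice, $f(A)$ is its sum over $A$ and $\bar f_A$ is its mean over $A$.

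### 1.2 Posterior Probability Model

Each node computes an activity $Q(\mathbf x|y)>0$. Global normalisation divides this by the sum of all $M$ activities, which couples every pair of nodes. The scalable alternative used in [1] is the partitioned mixture distribution (PMD) of [2]. With neighbourhoods $N(y)=\{z:|z-y|\le r\}$ of width $w=2r+1\ge3$, it is

$$
\rho_y=\sum_{z\in N(y)}\frac{Q(\mathbf x|y)}{\sum_{y'\in N(z)}Q(\mathbf x|y')}. \tag{2}
$$

In [1] the analytic work is done with global normalisation, and is carried over to equation 2 by periodic repetition. The solutions concerned have the same total activity for every input. Later papers refine the toroidal example [3], and find PMD optima for featureless scenes [4].

The question addressed here is what equation 2 costs when the amount of activity that is needed fluctuates from place to place, and how far a better choice of $Q$ can reduce that cost. No earlier estimate of this loss appears to be available.

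### 1.3 Attainable Posterior Probabilities

In equation 2 each neighbourhood shares one unit of mass amongst its members. Thus $\rho$ belongs to the convex polytope

$$
\mathcal P=\Big\{\sum_{z\in\Lambda}\pi_z:\ \pi_z\text{ is a probability vector supported on }N(z)\Big\}.
$$

This polytope contains the constant vector $\mathbf 1$. Writing $A^\circ=\{z:N(z)\subset A\}$, every $p\in\mathcal P$ satisfies

$$
|A^\circ|\le p(A)\le|A^r|. \tag{3}
$$

The next result is an instance of the theory of minimum norm points of base polytopes [5]. It is proved in appendix A.

**Lemma 1.** *Let $q\in\mathbb R^\Lambda$, let $p$ be the nearest point of $\mathcal P$, and put $u=q-p$. Then $\langle u,q-\rho\rangle\ge\|u\|^2$ for all $\rho\in\mathcal P$, and for $t\ge0$*

$$
\sum_y(u_y-t)_+=\max_A\big[q(A)-|A^r|-t|A|\big],\qquad
\sum_y(-u_y-t)_+=\max_A\big[|A^\circ|-q(A)-t|A|\big]. \tag{4}
$$

### 1.4 Optimisation of the Activities

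Write $\rho(\psi)$ for equation 2 with activities $e^{\psi_y}$. A target $q$ may be approached by solving

$$
\rho(\psi)+\lambda\psi=q, \tag{5}
$$

which is a penalised form of Sinkhorn's matrix scaling problem. A small $\lambda$ gives accuracy, whereas a large $\lambda$ gives locality (see appendix A).

**Lemma 2.** *Let $q\in[1-b,1+b]^\Lambda$ and $0<\lambda\le1$. Equation 5 has a unique solution. It satisfies $|q_y-\rho_y(\psi)|\le b$ and*

$$
\|q-\rho(\psi)\|^2\le\|u\|^2+2\lambda Md\log w,\qquad
\Big|\frac{\partial\psi_y}{\partial q_z}\Big|\le\frac C\lambda\exp\Big(-\frac{\gamma\sqrt\lambda\,|y-z|}{w}\Big), \tag{6}
$$

*where $C,\gamma>0$ depend only on $b$.*

## 2 Solvable Analytic Model

In the model of this section the optimum under global normalisation is known exactly for large $M$, so the loss caused by equation 2 can be isolated.

### 2.1 The Model

Make the following assumptions.

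1. There is one scalar sensor $x_y$ under each node. The $x_y$ are independent, identically distributed, bounded and non-constant, with mean $\mu>0$.
2. There are $n=\nu M$ firing events, where $\nu$ is a fixed positive integer such that $\operatorname{ess\,inf}x_y>\mu/(1+\nu)$.
3. Each reference vector is attached to the node's own sensor. Thus $\mathbf x'(y)=Mc_y\mathbf e_y$, where $\mathbf e_y$ is a coordinate vector and $c_y$ is a free real parameter.
4. $Q(\mathbf x|y)$ is any positive measurable function of the sensors in a cubic input window of odd width $L$ centred on $y$. The value $L=\infty$ means that all sensors may be used.

No symmetry between the nodes is assumed. Define

$$
J_*=\frac{\mu^2}{1+\nu},\qquad c_*=\frac{\mu\nu}{1+\nu},\qquad
\xi_y=\frac{x_y-\mu}{c_*},\qquad q_y=1+\xi_y,\qquad\sigma^2=\mathbb E\xi_y^2 .
$$

There are constants $0<a<1$ and $b$ such that $q_y\ge a$ and $|\xi_y|\le b$. From now on $C$ and $\gamma$ denote positive constants which may change from line to line, and which depend only on $d$, $\nu$ and the sensor distribution.

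### 2.2 Global Normalisation

The infimum of $(D_1+D_2)/2M$ over the $c_y$ differs by $O(1/M)$, uniformly in the posterior probability, from that of

$$
J=\frac1M\sum_y\mathbb E\Big[(x_y-c_y\rho_y)^2+\frac{c_y^2\rho_y}{\nu}\Big].
$$

Every posterior probability has $J\ge J_*$, and

$$
J-J_*=\frac{c_*^2}{M}\,\mathbb E\|q-\rho\|^2\qquad\text{when all }c_y=c_* \tag{7}
$$

(see appendix B). Globally normalising the activities $q_y$ gives $\rho=q/\bar q_\Lambda$, for which equation 7 is $O(1/M)$. Hence $J_*$ is the limiting optimum over all posterior probabilities.

The least excess distortion of a PMD network is therefore

$$
\Delta(w,L)=\limsup_{m\to\infty}\ \inf_{Q,\,c}\ \frac{D_1+D_2}{2M}-J_*,\qquad \Delta(w)=\Delta(w,\infty).
$$

The explicit lower bounds below also hold with $\liminf$. In all of the derivations, $m$ is taken to be large after $w$ and $L$ have been fixed.

### 2.3 Reduction to a Projection

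Let $u$ be the residual in lemma 1 for the random vector $q$, and put

$$
\delta=\mathbb Eu_0^2=M^{-1}\,\mathbb E\operatorname{dist}(q,\mathcal P)^2 .
$$

Translation invariance gives $\mathbb Eu_y=0$. Equation 4 with $t=b$ gives $|u_y|\le b$.

Equation 7 does not settle the problem by itself, because a network may vary the $c_y$, or sacrifice some nodes in order to absorb unwanted probability. The next result controls these possibilities (see appendix B).

**Lemma 3.** *Consider any network with $\rho_y\le w^d$, and put $X=J-J_*$. Let $f_y$ be functions of $\mathbf x$ such that the pairs $(f_y,\xi_y)$ are identically distributed, $\mathbb Ef_y=0$ and $|f_y|\le b$. Put $\alpha=\mathbb Ef_y^2$ and $\tau=\mathbb Ef_y\xi_y$, and suppose that $\mathbb E\langle f,q-\rho\rangle\ge M\alpha$. Then for $0<\varepsilon\le\frac12$ and $t>0$*

$$
\alpha\le\frac{\sqrt{\alpha X}}{(1-\varepsilon)c_*}+C|\tau|\sqrt X+\frac C{\varepsilon^2}\Big(t+w^d\,\mathbb E(|f_0|-t)_+\Big)X. \tag{8}
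$$

*In particular $X\ge\gamma\alpha$.*

By lemma 1, the choice $f=u$ is admissible for every PMD network. In the other direction, lemma 2 may be inserted into equation 7 with $\lambda\to0$. For $L=\infty$ this yields

$$
\gamma\,\delta\ \le\ \inf_{Q,\,c}\,(J-J_*)\ \le\ c_*^2\,\delta. \tag{9}
$$

### 2.4 The Least Excess Distortion

Let $I(s)=\sup_\theta[\theta s-\log\mathbb Ee^{\theta q_0}]$ be the Cramér rate function of $q_0$. For $d\ge3$ define

$$
\kappa=\inf_{s>0,\ s\ne1}\ \frac{I(s)}{|s^{1/d}-1|^d}. \tag{10}
$$

This is finite because $q_0$ is non-constant. It is at least $1/(2b^d)$, because $I(s)\ge(s-1)^2/2b^2$, because $I(s)=\infty$ for $|s-1|>b$, and because $|s^{1/d}-1|\le|s-1|$.

**Theorem 1.** *Under the assumptions of section 2.1, as $w\to\infty$,*

$$
\Delta(w)=
\begin{cases}
(1+o(1))\,\dfrac{\pi^2c_*^2\sigma^4}{6\,w^2}, & d=1,\\[3mm]
\exp\big(-\Theta(w^{4/3})\big), & d=2,\\[2mm]
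\exp\big(-(\kappa+o(1))\,w^d\big), & d\ge3 .
\end{cases}
$$

Each line is both a lower bound for all activity functions and an upper bound achieved by equation 5. The 3 cases are proved in appendices C, D and E.

### 2.5 Compare the 3 Types of Lattice

The reason for the 3 cases may be seen informally from the Imry–Ma comparison of bulk and surface. In a cube of side $R$ the required mass fluctuates by about $R^{d/2}$, whereas equation 3 permits an imbalance of about $wR^{d-1}$.

For $d=1$ the fluctuation wins at $R\approx w^2$. The projection is then closely related to a taut string around a random walk. Its Brownian counterpart was studied in [6], and the constant $\pi^2/6$ was found for it in [7]. Appendix C borrows from [7] the idea of working one level at a time.

For $d=2$ the 2 quantities have the same order in $R$, and the fluctuation wins only by accumulating over many scales. The exponent $4/3$ comes from the $\log^{3/4}$ matching law of Leighton and Shor [8]. This law is used in the form given by Ding and Wirth [9], who attribute its proof essentially to Talagrand, and who obtained the same exponent for the correlation length of the random field Ising model.

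For $d\ge3$ the fluctuation wins only through rare events. A cube of side $k$ whose mean activity is $s$ violates equation 3 when $k|s^{1/d}-1|>2r$, and such a cube has probability about $e^{-k^dI(s)}$. Equation 10 selects the most probable of these cubes. The main work is to show that no other obstruction, of any shape or size, changes the rate. The closest earlier result is the matching theorem of Shor and Yukich [10] for uniform random points. It corresponds to the order $w^d$ of the exponent, but it does not identify a constant.

### 2.6 Various Extensions

#### 2.6.1 Finite Input Windows

The following bounds are proved in appendix F.

**Theorem 2.** *Under the assumptions of section 2.1, for every $d$, every odd $w\ge3$ and every odd $L\ge1$,*

$$
\frac{\gamma}{(L+2w)^d}\le\Delta(w,L)\le\frac C{w^d}.
$$

*For $L\ge3$ one also has*

$$
\Delta(w,L)\le C\Delta(w)+C\,\frac{w^2\log w\,(\log L)^2}{L^2}. \tag{11}
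$$

Thus $\Delta(w,L)$ has order exactly $w^{-d}$ when $L=O(w)$. The simulation in [1] has windows of this relative size, with $L=41$ and $w=21$.

Wider input windows improve on this order without any change to the neighbourhoods. To come within a sufficiently large constant factor of $\Delta(w)$, the necessary and sufficient width is $w^{2+o(1)}$ for $d=1$, and $\Delta(w)^{-1/2+o(1)}$ for $d=2$.

#### 2.6.2 Neighbourhoods That Do Not Overlap

Suppose instead that the lattice is divided into disjoint cubes of side $w$, and that each receives total probability $w^d/M$. Let $f_y$ be the mean of $\xi$ over the cube containing $y$. Then $\langle f,q-\rho\rangle=\|f\|^2$, so lemma 3 gives $J-J_*\ge\gamma w^{-d}$ even when $L=\infty$. The improvement in theorem 1 therefore depends on the overlap of the neighbourhoods.

#### 2.6.3 The Effect of Leakage

If probability leaks over a distance of at most $l$, as in [1], then the resulting $\rho$ lies in the polytope with $r$ replaced by $r+l$. The lower bounds in theorem 1 use only membership of this polytope, so they remain valid with $w$ replaced by $w+2l$.

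#### 2.6.4 Limits of the Analysis

The constant in the exponent for $d=2$ is not determined, nor is the best input window width for $d\ge3$. The lower bounds cover sigmoid activities, but the activities that achieve the upper bounds are not in general sigmoids. Reference vectors that spread over several sensors are not covered.

## Appendix A. Projection and Construction of the Activities

**Proof of lemma 1.** The nearest point satisfies $\langle u,\rho-p\rangle\le0$ for all $\rho\in\mathcal P$, which gives the first statement. It also shows that $p=\sum_z\pi_z$ maximises $\langle u,\cdot\rangle$ on $\mathcal P$. Each $\pi_z$ is therefore supported on the maximisers of $u$ within $N(z)$.

By equation 3, every $A$ satisfies

$$
q(A)-|A^r|-t|A|\le u(A)-t|A|\le\sum_y(u_y-t)_+ .
$$

For $A=\{u>t\}$, every neighbourhood that meets $A$ puts all of its mass in $A$. Thus $p(A)=|A^r|$, and equality holds. The second identity follows in the same way, because $p(A)=|A^\circ|$ for $A=\{u<-t\}$. ∎

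**Proof of lemma 2.** The convex function $\Phi(\psi)=\sum_z\log\sum_{y\in N(z)}e^{\psi_y}$ has gradient $\rho(\psi)$. Equation 5 characterises the unique minimiser of $\Phi(\psi)-\langle q,\psi\rangle+\frac\lambda2\|\psi\|^2$. Write $\rho=\rho(\psi)=\sum_z\pi_z$, where $\pi_z$ is proportional to $e^\psi$ on $N(z)$.

A site that maximises $\psi$ receives at least $w^{-d}$ from each neighbourhood that contains it. At that site $\rho_y\ge1$, so $\lambda\psi_y\le b$. The same argument at a minimum gives $\lambda\psi\ge-b$. Hence $|q_y-\rho_y|\le b$ everywhere.

The difference $\Phi(\psi)-\langle\psi,\rho\rangle$ is the sum of the entropies of the $\pi_z$. It follows that

$$
\langle\psi,p\rangle\le\sum_z\max_{N(z)}\psi\le\Phi(\psi)\le\langle\psi,\rho\rangle+Md\log w .
$$

Combining this with $\|q-p\|^2\ge\|q-\rho\|^2-2\lambda\langle\psi,p-\rho\rangle$ gives the first part of equation 6.

The Jacobian of $q\mapsto\psi$ is $(H+\lambda)^{-1}$, where $H=\operatorname{diag}(\rho)-\sum_z\pi_z\pi_z^T$ is the Hessian of $\Phi$. The spectrum of $H$ lies in $[0,1+2b]$, and $H_{yz}=0$ for $|y-z|>2r$. Now use the argument of [11]. Chebyshev approximation gives a polynomial of degree $j$ that approximates $(s+\lambda)^{-1}$ on $[0,1+2b]$ to within $C\lambda^{-1}e^{-\gamma j\sqrt\lambda}$. When it is applied to $H$, its $(y,z)$ entry vanishes if $|y-z|>2rj$. This gives the second part of equation 6. ∎

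## Appendix B. Expression for $D_1+D_2$ in Terms of $\rho$

### B.1 The Optimum Under Global Normalisation

Put $\beta=1-1/n$. Expanding equation 1 gives

$$
\frac{D_1+D_2}{2M}=\frac1M\sum_y\mathbb E\Big[x_y^2-2c_y\rho_yx_y+\beta c_y^2\rho_y^2+\frac{c_y^2\rho_y}\nu\Big].
$$

This is at most $J$. Its first 3 terms equal $\beta^{-1}(x_y-\beta c_y\rho_y)^2-x_y^2/(n-1)$. It is therefore at least the value of $J$ at the parameters $\beta c_y$, minus $\mathbb Ex_0^2/(n-1)$. Hence the 2 infima differ by $O(1/M)$.

Put $s_y=\mathbb E\rho_y$, $e_y=x_y-c_y\rho_y$ and $v_y=\operatorname{Var}e_y$. Completing the square gives

$$
(\mu-cs)^2+\frac{c^2s}\nu=J_*-\frac{c_*^2}{\nu}(s-1)+\phi(c,s),
$$

where

$$
\phi(c,s)=\frac{c_*^2(s-1)^2}{1+\nu s}+s\Big(s+\frac1\nu\Big)\Big(c-\frac{\mu\nu}{1+\nu s}\Big)^2 .
$$

Since $\sum_ys_y=M$, the linear terms cancel. With $\phi_y=\phi(c_y,s_y)$ this leaves

$$
J-J_*=\frac1M\sum_y(v_y+\phi_y)\ge0. \tag{12}
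$$

If all $c_y=c_*$, then $e_y=(\mu-c_*)+c_*(q_y-\rho_y)$. Equation 7 follows because $\sum_y\mathbb E(q_y-\rho_y)=0$ and $(\mu-c_*)^2+c_*^2/\nu=J_*$.

### B.2 Proof of Lemma 3

First note that

$$
\phi(c,s)\ge\gamma\,(1+s)\min\{1,(c-c_*)^2\}\qquad(s\ge0). \tag{13}
$$

For $|s-1|\ge\frac12$ this follows from the first term of $\phi$. Otherwise it follows from $|c-c_*|\le|c-\frac{\mu\nu}{1+\nu s}|+C|s-1|\le C\sqrt\phi$.

Suppose that $|c_y-c_*|\le\varepsilon c_*$. Use $\rho_y=(x_y-e_y)/c_y$, $\mathbb Ef_y=0$ and equation 13 to obtain

$$
\mathbb Ef_y(q_y-\rho_y)=\tau\,\frac{c_y-c_*}{c_y}+\frac{\mathbb Ef_ye_y}{c_y}
\le C|\tau|\sqrt{\phi_y}+\frac{\sqrt{\alpha v_y}}{(1-\varepsilon)c_*}.
$$

At every other node equation 13 gives $1+s_y\le C\varepsilon^{-2}\phi_y$, and

$$
\mathbb Ef_y(q_y-\rho_y)\le\mathbb E|f_y|(q_y+\rho_y)\le t(1+s_y)+(1+b+w^d)\,\mathbb E(|f_0|-t)_+ .
$$

Average these bounds over $y$. The Cauchy–Schwarz inequality and equation 12 then give equation 8.

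Finally take $t=b$ and $\varepsilon=\frac12$, and use $|\tau|\le\sigma\sqrt\alpha$. This gives $\alpha\le C\sqrt{\alpha X}+CX$, whence $X\ge\gamma\alpha$. ∎

## Appendix C. One-Dimensional Lattices

### C.1 Calculate $\delta$

Fix $0<t_0\le a$ so small that both $\xi_0>t_0$ and $-\xi_0>t_0$ have positive probability. Let $0<t\le t_0$.

In the first maximum in equation 4, filling a gap of $A$ of length at most $2r$ leaves $A^r$ unchanged, and does not decrease $q(A)-t|A|$. In the second maximum, arcs of length at most $2r$ contribute negatively and may be deleted. After these changes each arc of a proper subset $A$ contributes the sum of $\zeta_y=\pm\xi_y-t$ over the arc, minus $2r$. For any other $A$ this expression is a lower bound.

Cutting the cycle changes the score by at most $2r$. Thus $\sum_y(\pm u_y-t)_+$ is within $2r$ of $H_m$, where

$$
H_k=\max\sum_i\big(\zeta(A_i)-2r\big)
$$

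and the maximum is over families of disjoint intervals $A_i\subset\{1,\dots,k\}$.

Put $V_k=\max_{0\le j\le k}(H_j+\zeta_{j+1}+\dots+\zeta_k)-H_k$, and define

$$
O_k^+=(V_{k-1}+\zeta_k-2r)_+,\qquad O_k^-=(-V_{k-1}-\zeta_k)_+ .
$$

Considering whether the last interval ends at $k$ gives

$$
H_k-H_{k-1}=O_k^+,\qquad V_k=V_{k-1}+\zeta_k-O_k^++O_k^-\in[0,2r].
$$

This is the recursion for a finite dam, and $0\le O_k^\pm\le2b$. Let $\bar O^\pm=m^{-1}\sum_k\mathbb EO_k^\pm$. Summing the recursion gives $\bar O^-=\bar O^++t+o(1)$ as $m\to\infty$.

Let $\theta=\theta_\pm(t)$ be the positive root of $\mathbb Ee^{\theta\zeta_0}=1$. In the identity

$$
e^{\theta(V_{k-1}+\zeta_k)}-e^{\theta V_k}=e^{2r\theta}\big(e^{\theta O_k^+}-1\big)-\big(1-e^{-\theta O_k^-}\big)
$$

the expectations of the left hand side telescope. For $0\le O\le2b$ one has

$$
\theta O\le e^{\theta O}-1\le\theta Oe^{2b\theta},\qquad \theta Oe^{-2b\theta}\le1-e^{-\theta O}\le\theta O.
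$$

Hence $e^{2r\theta}\bar O^+-o(1)\le\bar O^-\le e^{(2r+4b)\theta}\bar O^++o(1)$, and so

$$
\frac t{e^{(2r+4b)\theta}-1}-o(1)\le\mathbb E(\pm u_0-t)_+\le\frac t{e^{2r\theta}-1}+o(1). \tag{14}
$$

Taylor expansion gives $\theta\sim2t/\sigma^2$ as $t\to0$, and Hoeffding's lemma gives $\theta\ge2t/b^2$.

Now $\delta=2\int_0^b\mathbb E(|u_0|-t)_+\,dt$. The integrand is bounded and decreasing, so by equation 14 the range $t\ge t_0$ contributes $O(e^{-\gamma w})$. In the remaining range let $m\to\infty$, substitute $t=s/w$, and use dominated convergence. This yields

$$
w^2\delta\ \to\ 4\int_0^\infty\frac{s\,ds}{e^{2s/\sigma^2}-1}=\frac{\pi^2\sigma^4}6\equiv\alpha_\infty . \tag{15}
$$

With equation 9 this proves the upper bound in theorem 1.

### C.2 Allow the Reference Vectors to Vary

Use equation 8 with $f=u$. Lemma 1 with $\rho=\mathbf 1$ gives $\tau\ge0$.

Fix $\eta>0$ so small that $q+\eta\xi$ is bounded below by a positive constant. The squared distance to $\mathcal P$ is convex, with gradient $2u$ at $q$. Therefore

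$$
2\eta\langle u,\xi\rangle\le\operatorname{dist}(q+\eta\xi,\mathcal P)^2 .
$$

Equation 15, applied to $(1+\eta)\xi$, now gives $\tau=O(w^{-2})$.

Let $X_\infty$ be any finite limit point of $w^2X$ along a sequence of PMD networks. For fixed $t\le t_0$, equation 14 gives $w\,\mathbb E(|u_0|-t)_+\to0$. Multiplying equation 8 by $w^2$ therefore gives

$$
\alpha_\infty\le\frac{\sqrt{\alpha_\infty X_\infty}}{(1-\varepsilon)c_*}+\frac{Ct}{\varepsilon^2}X_\infty .
$$

Let $t\to0$ and then $\varepsilon\to0$ to obtain $X_\infty\ge c_*^2\alpha_\infty$. ∎

## Appendix D. Two-Dimensional Lattices

Let $\partial A$ be the set of nearest neighbour edges with exactly one end in $A$. For a field $h$ on an $R\times R$ square in $\mathbb Z^2$, define

$$
\mathcal S_R(h)=\max_{A\neq\emptyset}\frac{h(A)}{|\partial A|},
$$

where $A$ ranges over subsets of the square. This function is convex. It is 1-Lipschitz in the Euclidean norm, because $|\partial A|\ge\sqrt{|A|}$.

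The cited result is that, for independent standard Gaussians $g$ and odd $R\ge7$,

$$
\gamma(\log R)^{3/4}\le\mathbb E\,\mathcal S_R(g)\le C(\log R)^{3/4}. \tag{16}
$$

This is proved for connected $A$ in [9, theorem 1.6 and section 2.4]. The ratio for a general set is a weighted mean of the ratios for its components, so the maximum is the same.

By equation 9 it is enough to estimate $\delta$.

### D.1 Upper Bound

For any $A\subset\Lambda$ and $0\le j<r$, the bound $q\ge a$ gives $q(A)\le q(A^j)-a|A^j\setminus A|$. Since $a<1$, it follows that

$$
q(A)-|A^r|\le\xi(A^j)-a|A^r\setminus A| .
$$

Some $j$ has $|A^{j+1}\setminus A^j|\le|A^r\setminus A|/r$. Also $|\partial A^j|\le4|A^{j+1}\setminus A^j|$. With $\beta=ar/4$, equation 4 therefore gives

$$
\sum_y(u_y)_+\le\max_F\big[\xi(F)-\beta|\partial F|\big].
$$

Cut $\Lambda$ into $\lceil m/R\rceil^2$ rectangles with sides at most $R$. Cutting $F$ along them increases its total boundary by at most $4R$ per rectangle. Each piece of $F$ has at most $4R^2$ boundary edges. Hence

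$$
\mathbb E(u_0)_+\le C\,\mathbb E\big(\mathcal S_R(\xi)-\beta\big)_++C\beta/R. \tag{17}
$$

A centred variable in $[-b,b]$ is a conditional expectation of a symmetric $\pm b$ variable. The latter is a conditional expectation of $b'g_0$, where $b'=b\sqrt{\pi/2}$. By Jensen's inequality, $\xi$ may thus be replaced by $b'g$ in equation 17.

By equation 16, for large $w$ one may choose $R$ with $\log R\ge\gamma w^{4/3}$ and $b'\,\mathbb E\mathcal S_R(g)\le\beta/2$. Gaussian concentration then bounds the first term of equation 17 by $Ce^{-\gamma w^2}$. Consequently

$$
\delta\le b\,\mathbb E|u_0|=2b\,\mathbb E(u_0)_+\le e^{-\gamma w^{4/3}}.
$$

### D.2 Lower Bound

Take an $R\times R$ array of square blocks, each of side $\ell=R^2\ge r$. Let $h_v$ be the sum of $\xi$ over block $v$, divided by $\sigma\ell$.

The mean central limit theorem [12] bounds the Wasserstein-1 distance from $h_v$ to a standard Gaussian by $\mathbb E|\xi_0|^3/(\sigma^3\ell)$. Coupling the $R^2$ blocks independently gives $\mathbb E\mathcal S_R(h)\ge\mathbb E\mathcal S_R(g)-C$.

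Let $\hat A$ attain $\mathcal S_R(h)$, and let $A$ be the union of the corresponding blocks. Each edge of $\partial\hat A$ accounts for at most $2r(\ell+2r)\le6r\ell$ sites of $A^r\setminus A$. By equation 3,

$$
u(A)\ge\xi(A)-|A^r\setminus A|\ge\ell\,|\partial\hat A|\,\big(\sigma\mathcal S_R(h)-6r\big).
$$

The sum of $|u_y|$ over the $R^6$ sites of the array is therefore at least $\sigma\mathcal S_R(h)-6r$. By equation 16, the expectation of this quantity is at least 1 for some $R$ with $\log R\le Cw^{4/3}$. Thus

$$
\delta\ge(\mathbb E|u_0|)^2\ge R^{-12}\ge e^{-Cw^{4/3}}. \qquad ∎
$$

## Appendix E. Lattices of Dimension at Least 3

Again it is enough to estimate $\delta$. Hoeffding's inequality will be used in the form

$$
\Pr\big(\langle f,\xi\rangle\ge t\big)\le\exp\big(-t^2/(2b^2\|f\|^2)\big)
$$

for a fixed vector $f$ and $t>0$.

### E.1 Lower Bound

Fix $\varepsilon>0$ and $s\ne1$ with $I(s)<\infty$. Let $A$ be a cube of side $k=\lceil(1+\varepsilon)w/|s^{1/d}-1|\rceil$.

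If $s>1$, then $(|A^r|+1)/|A|$ converges to a limit below $s$, and the event of interest is $q(A)\ge|A^r|+1$. If $s<1$, then $(|A^\circ|-1)/|A|$ converges to a limit above $s$, and the event of interest is $q(A)\le|A^\circ|-1$.

By Cramér's theorem the event has probability at least $\exp(-(I(s)+o(1))k^d)$. By equation 3 it implies $|u(A)|\ge1$, so its probability is at most $\mathbb Eu(A)^2\le k^{2d}\delta$. Since $s$ and $\varepsilon$ are arbitrary,

$$
\delta\ge\exp(-(\kappa+o(1))w^d).
$$

### E.2 Redistribution Within a Single Cube

Fix $0<\kappa'<\kappa$. Constants $V_0\ge1$, $K_0$, $\varepsilon\le\frac13$ and $K$ will be chosen in that order, independently of $w$, with $K_0$ and $K$ integers.

For a cube $S$ of side $\ell=Kw$ put

$$
U=S^{K_0w},\qquad \xi^S=(\xi-\bar\xi_S)\mathbf 1_S,\qquad\eta=(1+3\varepsilon)\xi^S .
$$

Call $S$ *good* if the restriction of $1+\eta$ to $U$ equals $\sum_{z\in U}\pi_z$ for some probability vectors $\pi_z$ supported on $N(z)\cap U$. The claim is that, for every sufficiently large $K$ and then all sufficiently large $w$,

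$$
\Pr(S\text{ is not good})\le e^{-\kappa'w^d}. \tag{18}
$$

**Remove the mean.** The event $|\bar\xi_S|>\varepsilon$ has probability at most $2\exp(-\varepsilon^2K^dw^d/2b^2)$, which is at most $2e^{-\kappa w^d}$ for large $K$. Outside this event,

$$
|\eta_y-\xi_y\mathbf 1_S(y)|\le\varepsilon_1\equiv(3b+2)\varepsilon . \tag{19}
$$

Require $\varepsilon_1\le a$, so that $1+\eta\ge0$.

**Find an obstruction.** Write $A^+=A^r\cap U$. The supply and demand form of Hall's theorem [13] says that a non-negative vector on $U$ of total mass $|U|$ has the required representation if and only if it gives mass at most $|A^+|$ to every $A\subset U$. If $S$ is not good, there is therefore a set $A$ with $|A|+\eta(A)>|A^+|$.

Put $Z=U\setminus A^+$, and enlarge $A$ to $U\setminus Z^+$. This leaves $A^+$ unchanged and preserves the inequality. Since $\eta(U)=0$, both of the following now hold:

$$
|A|+\eta(A)>|A^+|,\qquad |Z^+|+\eta(Z^+)<|Z| . \tag{20}
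$$

**Count the possible obstructions.** Let $\mathcal F$ be the family of subsets of $U$ that meet each line parallel to the first axis in at most $2(K+2K_0)+1$ runs of consecutive sites. Listing the endpoints of the runs shows that, for fixed $K$ and $K_0$,

$$
\log|\mathcal F|=O(w^{d-1}\log w)=o(w^d).
$$

For any $G\subset U$, every run of $G^+$ has length at least $r+1>w/2$. Thus $G^+$ and $U\setminus G^+$ belong to $\mathcal F$. In particular $A\in\mathcal F$. Put $V=\min(|A|,|U\setminus A|)$.

**Large obstructions.** Suppose that $V\ge V_0w^d$. The edge isoperimetric inequality for a cubic grid [14] implies that, if $F\subset U$ and $U\setminus F$ both have at least $v$ sites, then at least $v^{1-1/d}$ edges join them. It follows that

$$
|A^+\setminus A|\ge\frac r{4d}V^{1-1/d}. \tag{21}
$$

Indeed, this is immediate if $|A^+\setminus A|\ge V/2$. Otherwise apply the isoperimetric inequality to each $A^j\cap U$ with $0\le j<r$ and $v=V/2$. Each of the $r$ successive layers then has at least $(V/2)^{1-1/d}/2d$ sites.

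For a fixed $A$, the quantity $\eta(A)$ is linear in $\xi$. Its coefficient vector has squared norm

$$
(1+3\varepsilon)^2\,\frac{|A\cap S|\,|S\setminus A|}{|S|}\le4V .
$$

By equation 21 and Hoeffding's inequality, this $A$ satisfies equation 20 with probability at most $\exp(-\gamma V_0^{1-2/d}w^d)$. Because $d\ge3$, $V_0$ can be chosen to make this at most $e^{-\kappa w^d}$.

**Small obstructions.** Suppose that $V<V_0w^d$. Divide a set into clusters by linking sites at distance at most $2r$. Different clusters $G$ have disjoint sets $G^+$, so equation 20 gives one of 2 alternatives.

- If $|A|<V_0w^d$, some cluster $G$ of $A$ has $|G|+\eta(G)>|G^+|$. Put $F=G$. This is a union of runs of $A$, so $F\in\mathcal F$.
- If $|Z^+|<V_0w^d$, some cluster $G$ of $Z$ has $|G^+|+\eta(G^+)<|G|$. Put $F=G^+\in\mathcal F$.

In both cases $|F|<V_0w^d$. Also $F$ meets $S$, because $\eta(F)\ne0$. Since $|\eta|\le4b$, one has $|G^+|\le(1+4b)V_0w^d$.

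Every coordinate slice between the extreme points of $G$ contains at least $(w/2)^{d-1}$ sites of $G^+$. The diameter of $G$ is therefore at most $2^{d-1}(1+4b)V_0w$. Choose $K_0\ge2^{d-1}(1+4b)V_0+1$. Then $G^r\subset U$, so $G^+=G^r$.

The Brunn–Minkowski inequality, applied to the union of the unit cubes centred on $G$ and to $[-r,r]^d$, gives

$$
|G^r|^{1/d}\ge|G|^{1/d}+2r .
$$

Put $\hat q(F)=|F|+\xi(F\cap S)$, which is positive. By equation 19 and the subadditivity of the $d$th root, either alternative implies

$$
\big|\hat q(F)^{1/d}-|F|^{1/d}\big|\ge h,\qquad h\equiv2r-(\varepsilon_1V_0)^{1/d}w . \tag{22}
$$

For a fixed $F$, Jensen's inequality gives $\mathbb Ee^{\theta\hat q(F)}\le(\mathbb Ee^{\theta q_0})^{|F|}$. Apply Chernoff's bound at $s=(1\pm h|F|^{-1/d})^d$, noting that the lower deviation is impossible if $h\ge|F|^{1/d}$. Equation 10 gives $|F|\,I(s)\ge\kappa h^d$. Thus equation 22 has probability at most $2e^{-\kappa h^d}$.

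**Sum the probabilities.** Altogether,

$$
\Pr(S\text{ is not good})\le2e^{-\kappa w^d}+|\mathcal F|\big(e^{-\kappa w^d}+2e^{-\kappa h^d}\big).
$$

Choose $\varepsilon$ so small that $\varepsilon_1V_0<1$ and $\kappa(1-(\varepsilon_1V_0)^{1/d})^d>\kappa'$. This proves equation 18.

### E.3 Combine the Cubes

The set $\mathcal K=\mathcal P-\mathbf 1$ is convex and contains 0. Place $n_0=\lfloor m/(\ell+2K_0w)\rfloor^d$ disjoint translates of $U$ in $\Lambda$. Use the representation from section E.2 in those whose inner cube is good, and let every other neighbourhood put its mass at its own centre. This shows that the sum of $(1+3\varepsilon)\xi^S$ over the good cubes of the arrangement belongs to $\mathcal K$.

Averaging over all $M$ translations of the arrangement gives

$$
\frac{n_0}M(1+3\varepsilon)\sum_{S\text{ good}}\xi^S\in\mathcal K,
$$

where $S$ now ranges over all cubes of side $\ell$. Since $(1+3\varepsilon)(1-\varepsilon)>1$, one has $n_0\ell^d(1+3\varepsilon)/M\ge1/(1-\varepsilon)$ for large $K$ and $m$. Therefore

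$$
f^{(1)}\equiv\ell^{-d}\sum_{S\text{ good}}\xi^S\in(1-\varepsilon)\mathcal K .
$$

Let $(T_\ell\xi)_y$ be the average of $\bar\xi_S$ over the $\ell^d$ cubes of side $\ell$ that contain $y$. Then $\ell^{-d}\sum_S\xi^S=\xi-T_\ell\xi$. Jensen's inequality and equation 18 give

$$
\mathbb E\big(\xi-T_\ell\xi-f^{(1)}\big)_y^2\le4b^2e^{-\kappa'w^d}. \tag{23}
$$

### E.4 The Long Wavelengths

The remainder $T_\ell\xi$ is treated by solving a Poisson equation, as in the linearised approach to random matching [15]. For a wavevector $k\in(-\pi,\pi]^d$ of $\Lambda$, the operator $T_\ell$ has the Fejér multiplier

$$
t_\ell(k)=\prod_{i=1}^d\Big(\frac{\sin(\ell k_i/2)}{\ell\sin(k_i/2)}\Big)^2 .
$$

It satisfies $0\le t_\ell\le1$ and $M^{-1}\sum_kt_\ell(k)=\ell^{-d}$. Also $1-t_w(k)\ge\gamma\min(1,w^2|k|^2)$.

Let $\chi$ be the mean zero solution of

$$
(1-T_w)\chi=\varepsilon^{-1}(T_\ell\xi-\bar\xi_\Lambda).
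$$

For $|y-y'|\le2r$, the difference $\chi_y-\chi_{y'}$ is linear in $\xi$. By Parseval's identity, its coefficient vector has squared norm

$$
\frac1{\varepsilon^2M}\sum_{k\ne0}\frac{|e^{ik\cdot(y-y')}-1|^2\,t_\ell(k)^2}{(1-t_w(k))^2}
\le\frac C{\varepsilon^2M}\sum_{k\ne0}\frac{t_\ell(k)}{\min(1,w^2|k|^2)}
\le\frac{C\,\ell^{2-d}}{\varepsilon^2w^2}.
$$

In the last step, the terms with $|k|\le1/\ell$ are bounded using $M^{-1}\sum_{0<|k|\le1/\ell}|k|^{-2}\le C\ell^{2-d}$, which holds for $d\ge3$. In the other terms the denominator is at least $w^2/\ell^2$.

By Hoeffding's inequality, the oscillation of $\chi$ on a given neighbourhood exceeds 1 with probability at most $w^{2d}\exp(-\gamma\varepsilon^2K^{d-2}w^d)$. For large $K$ this is at most $e^{-\kappa w^d}$.

Where the oscillation on $N(z)$ is at most 1, define a probability vector on $N(z)$ by

$$
\pi_z(y)=w^{-d}\big(1+\chi_y-\bar\chi_{N(z)}\big).
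$$

Elsewhere let $\pi_z$ be uniform. Then $f^{(2)}=\sum_z\pi_z-\mathbf 1$ belongs to $\mathcal K$, and $|f^{(2)}_y|\le1$. It equals $(1-T_w)\chi$ at each site all of whose neighbourhoods have oscillation at most 1. Hence

$$
\mathbb E\big(T_\ell\xi-\bar\xi_\Lambda-\varepsilon f^{(2)}\big)_y^2\le(2b+1)^2w^de^{-\kappa w^d}. \tag{24}
$$

By convexity, $\mathbf 1+f^{(1)}+\varepsilon f^{(2)}\in\mathcal P$. Equations 23 and 24, together with $\mathbb E\bar\xi_\Lambda^2=\sigma^2/M$, give

$$
\delta\le Cw^de^{-\kappa'w^d}+3\sigma^2/M .
$$

Let $m\to\infty$. Since $\kappa'<\kappa$ was arbitrary, this completes the proof of theorem 1. ∎

## Appendix F. Bounds for Finite Input Windows

### F.1 Lower Bound

By equation 2, $\rho_y$ depends only on the sensors within distance $k=(L-1)/2+2r$ of $y$. Put

$$
W=(2k+1)^d\le(L+2w)^d,\qquad f_y=W^{-1}\sum_{|z-y|\le k}\xi_z .
$$

Independence gives $\mathbb E\xi_z\rho_y=0$ for $|y-z|>k$. Since $\sum_y\rho_y=M$ is constant,

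$$
\mathbb E\langle f,\rho\rangle=W^{-1}\sum_z\mathbb E\Big[\xi_z\sum_y\rho_y\Big]=0 .
$$

Also $\mathbb E\langle f,q\rangle=M\sigma^2/W=M\,\mathbb Ef_0^2$. Lemma 3 now gives $J-J_*\ge\gamma\sigma^2/W$.

### F.2 Upper Bounds

Take all $c_y=c_*$. The activities $Q(\mathbf x|y)=q_y$ need only $L=1$. They give

$$
\rho_y=q_y\,w^{-d}\sum_{z\in N(y)}\frac1{\bar q_{N(z)}},\qquad
|\rho_y-q_y|\le\frac{1+b}a\,w^{-d}\sum_{z\in N(y)}|\bar\xi_{N(z)}| .
$$

Since $\mathbb E\bar\xi_{N(z)}^2=\sigma^2w^{-d}$, equation 7 yields $\Delta(w,L)\le Cw^{-d}$.

To prove equation 11, put $\sqrt\lambda=C_0\,w(\log L)/L$, where $C_0\ge1$ is a large constant. If $\lambda>1$, the bound just proved is enough. Otherwise let $\psi(q)$ solve equation 5.

Let $q^{(y)}$ agree with $q$ in the input window of $y$, and equal 1 outside it. The activities $Q(\mathbf x|y)=\exp\psi_y(q^{(y)})$ respect the input windows. Integrating the derivative bound in equation 6 along the segment from $q^{(y)}$ to $q$ gives

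$$
|\psi_y(q^{(y)})-\psi_y(q)|\le CL^2\sum_{j>L/2}j^{d-1}L^{-\gamma C_0j/L}\le CL^{-2}
$$

for a sufficiently large $C_0$.

The resulting posterior probability thus differs from $\rho(\psi(q))$ by a factor $\exp(O(L^{-2}))$ in each coordinate. Both $q$ and $\rho(\psi(q))$ are bounded, by lemma 2. Equations 6 and 7 therefore give

$$
J-J_*\le c_*^2\big(\delta+2\lambda d\log w+CL^{-2}\big).
$$

Equation 9 bounds $\limsup_m\delta$ by $C\Delta(w)$, which proves equation 11. ∎

## References

[1] Luttrell S P, 1995, A self-organising neural network for processing data from multiple sensors, arXiv:1012.4173.

[2] Luttrell S P, 1994, Partitioned mixture distribution: an adaptive Bayesian network for low-level image processing, *IEE Proc. Vision Image Signal Processing*, **141**, 251–260.

[3] Luttrell S P, 1998, Self-organised factorial encoding of a toroidal manifold, arXiv:cs/0410036.

[4] Luttrell S P, 1996, The development of dominance stripes and orientation maps in a self-organising visual cortex network (VICON), arXiv:1012.3724.

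[5] Fujishige S, 1980, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.*, **5**, 186–196.

[6] Lifshits M and Setterqvist E, 2014, Energy of taut strings accompanying Wiener process, arXiv:1405.1651.

[7] Lifshits M and Podchishchailov A, 2024, Asymptotic distribution of the derivative of the taut string accompanying Wiener process, arXiv:2411.04690.

[8] Leighton T and Shor P, 1989, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, *Combinatorica*, **9**, 161–187.

[9] Ding J and Wirth M, 2023, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, *Duke Math. J.*, **172** (numbering as in arXiv:2011.08768).

[10] Shor P W and Yukich J E, 1991, Minimax grid matching and empirical measures, *Ann. Probab.*, **19**, 1338–1348.

[11] Demko S, Moss W F and Smith P W, 1984, Decay rates for inverses of band matrices, *Math. Comp.*, **43**, 491–499.

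[12] Goldstein L, 2010, Bounds on the constant in the mean central limit theorem, *Ann. Probab.*, **38**, 1672–1689.

[13] Gale D, 1957, A theorem on flows in networks, *Pacific J. Math.*, **7**, 1073–1082.

[14] Bollobás B and Leader I, 1991, Edge-isoperimetric inequalities in the grid, *Combinatorica*, **11**, 299–314.

[15] Caracciolo S, Lucibello C, Parisi G and Sicuro G, 2014, Scaling hypothesis for the Euclidean bipartite matching problem, *Phys. Rev. E*, **90**, 012118.
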